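\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tq}{\mathsf{T}^{\mathsf{Q}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Performance Bound for\\
Average Reward Approximate Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

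\begin{abstract}
Approximate policy iteration models reinforcement learning (RL) algorithms that make errors both in evaluating a policy and in improving it. For irreducible average-reward Markov decision processes (MDPs), Murthy, Moharrami and Srikant showed that its suboptimality decays geometrically to a level proportional to these errors. Their proof follows the extreme entries of the Bellman residual through a limit of relative value iterations. In this paper, we prove their theorem by taking one nonnegative weighted sum of the residual, which gives a recursion for the average reward itself. The proof consists of three displayed lines, does not use aperiodicity, and gives slightly smaller constants. The same weights also handle algorithms based on state-action value functions.
\end{abstract}

\section{Introduction}

Policy iteration alternates between computing the value function of a policy and choosing a new policy that is greedy for it. In RL neither step is exact, and one wants to know how an improvement error $\epsilon$ and an evaluation error $\delta$ accumulate. With discount factor $\alpha$, the classical bound on the asymptotic loss is $(\epsilon+2\alpha\delta)/(1-\alpha)^2$ \cite{BT96}. Average rewards are obtained by multiplying by $1-\alpha$ and letting $\alpha\to1$, and the bound does not survive this limit.

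Murthy, Moharrami and Srikant \cite{MMS23} treated the average-reward problem directly. Their main result, Theorem 3.3 of that paper, is a finite-time bound which implies
\begin{equation*}
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le\frac{(1+\gamma)\epsilon+2\delta}{\gamma}.
\end{equation*}
Here $J^*$ is the optimal average reward, $J_{\mu_k}$ is the average reward of the $k$th policy, and $\gamma>0$ is a lower bound on the entries of every stationary distribution $\pi_\mu$.

Our aim is a simpler proof of the finite-time bound. If $\mu^*$ is an optimal policy, then the vector
\begin{equation*}
\pi_{\mu_{k+1}}-\gamma\pi_{\mu^*}
\end{equation*}
has nonnegative entries that sum to $1-\gamma$. Every entry of the Bellman residual at iteration $k\ge1$ is at least $J_{\mu_k}-2\delta$, and the inner product of the residual with this vector is at most $J_{\mu_{k+1}}+\epsilon-\gamma J^*$. Comparing these two facts proves the theorem.

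\subsection{Contributions}

\begin{itemize}
\item We prove Theorem 3.3 of \cite{MMS23} in full: for every iteration, every initial vector and all randomized policies. The only facts we import are textbook properties of a finite irreducible Markov chain. In particular, we prove that $\gamma>0$.
\item The proof needs no auxiliary recursion and no convergence of matrix powers. It dispenses with the assumption that transition matrices have positive diagonals, and it replaces $(1+\gamma)\epsilon+2\delta$ by $\epsilon+2(1-\gamma)\delta$.
\item We apply the same argument to RL algorithms with random, iteration-dependent errors. The resulting rate depends on the stationary probabilities of states, whereas the corresponding rate in \cite{MMS23} depends on those of state-action pairs.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{MMS23}, which contains the only earlier proof of the theorem that we know of. We outline it in Section~\ref{sec:earlier} and compare it with ours in Section~\ref{sec:proof}. It adapts van der Wal's analysis of modified policy iteration (see \cite{vdW81}), which is the source of the idea that a lower bound on stationary probabilities can replace discounting. Bounds on the average reward in terms of the Bellman residual go back to Odoni \cite{Odo69} and Hastings \cite{Has71}.

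A second line of work compares the state distribution of the current policy with that of an optimal one. This device appears, together with the performance difference lemma, in Kakade and Langford \cite{KL02}. Xiao \cite{Xia22} used it to prove linear convergence of policy mirror descent for discounted MDPs. Average-reward analyses of mirror descent include those of Li, Wu and Lan \cite{LWL24}, Lee and Ryu \cite{LR26}, and Arda and Eryilmaz \cite{AE26}. We discuss the last of these in Section~\ref{sec:comparison}. Our weight vector is a form of this comparison of distributions, and identity \eqref{eq:identity} below is a standard form of the performance difference lemma. The ingredients of our proof are therefore known, and the contribution is the short route from them to the theorem.

\section{Model and Preliminaries}

\subsection{Average Reward Formulation}

An MDP consists of a finite state space $\S$ of size $n$, a finite action space $\A$, transition probabilities $\P(s'|s,a)$ and rewards $r(s,a)$. Let $\Pi$ be the set of stationary randomized policies. For $\mu\in\Pi$, write
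\begin{equation*}
\P_\mu(s'|s)=\sum_{a}\mu(a|s)\P(s'|s,a),\qquad r_\mu(s)=\sum_a\mu(a|s)r(s,a).
\end{equation*}
Inequalities and maxima of vectors are taken entrywise, and $\one$ is the all-ones vector. The Bellman operators on $\R^n$ are
\begin{equation*}
\T_\mu h=r_\mu+\P_\mu h,\qquad \T h=\max_{\mu\in\Pi}\T_\mu h,
\end{equation*}
and $\T h-h$ is called the Bellman residual of $h$.

Suppose that $\P_\mu$ is irreducible. We use the following standard facts \cite[Appendix A and Section 8.2]{Put94}. The chain has a unique stationary distribution $\pi_\mu$, and all its entries are positive. The long-run average reward from any initial state is $J_\mu=\pi_\mu^\top r_\mu$. Finally, the Bellman equation
\begin{equation}\label{eq:bellman}
\T_\mu h_\mu-h_\mu=J_\mu\one
\end{equation}
has a solution $h_\mu$, called a relative value function. Since $\pi_\mu^\top\P_\mu=\pi_\mu^\top$, we have
\begin{equation}\label{eq:identity}
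\pi_\mu^\top(\T_\mu h-h)=J_\mu\qquad\text{for every }h\in\R^n.
\end{equation}

\subsection{Relationship to the Earlier Proof}\label{sec:earlier}

Let $h_k$ be the value estimate at iteration $k$, and let $l_k$ and $u_k$ be the smallest and largest entries of its residual. The proof in \cite{MMS23} has three stages. The first establishes $l_k-\epsilon\le J_{\mu_{k+1}}\le J^*\le u_k$. The second, which is the longest, expands $h_{\mu_k}$ as a limit of relative value iterations started at $h_{k-1}$. It then uses $\P_{\mu_k}^m\to\one\pi_{\mu_k}^\top$ to relate consecutive residuals and obtain
\begin{equation*}
l_k\ge(1-\gamma)l_{k-1}+\gamma u_{k-1}-\epsilon-2\delta.
\end{equation*}
The third solves a recursion for $J^*-l_k+\epsilon$ and converts the result into a bound on $J^*-J_{\mu_{k+1}}$. We do not invoke any of these results.

\section{Approximate Policy Iteration for Average Reward}

We keep part (a) of Assumption 3.1 in \cite{MMS23}. Part (b), which requires every $\P_\mu$ to have a positive diagonal, is not needed.

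\begin{assumption}\label{as:irr}
The matrix $\P_\mu$ is irreducible whenever $\mu$ is deterministic.
\end{assumption}

\begin{lemma}\label{lem:gamma}
Under Assumption~\ref{as:irr}, $\P_\mu$ is irreducible for every $\mu\in\Pi$, some $\mu^*\in\Pi$ attains $J^*=\sup_{\mu\in\Pi}J_\mu$, and there is a $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\pi_\mu\ge\gamma\one\qquad\text{for all }\mu\in\Pi.
\end{equation}
\end{lemma}

\begin{proof}
Given $\mu$, choose at each state an action that $\mu$ plays with positive probability. The transition graph of this deterministic policy is contained in that of $\mu$, so $\P_\mu$ is irreducible. Hence the pairs $(\mu,\pi_\mu)$ are exactly the solutions $(\mu,\pi)$ of $\pi^\top\P_\mu=\pi^\top$ in a product of probability simplices, and they form a compact set. On this set, the continuous function $\pi^\top r_\mu$ attains its maximum, and the positive continuous function $\min_i\pi(i)$ has a positive minimum.
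\end{proof}

\subsection{The Algorithm}

\begin{algorithm}[H]
\caption{Approximate Policy Iteration \cite{MMS23}}\label{alg:api}
\begin{algorithmic}
\State Input: $h_0\in\R^n$
\For{$k=0,1,2,\ldots$}
\State 1. Choose $\mu_{k+1}\in\Pi$ with $\|\T h_k-\T_{\mu_{k+1}}h_k\|_\infty\le\epsilon$ \Comment{Improvement}
\State 2. Choose $h_{k+1}\in\R^n$ with $\|h_{k+1}-h_{\mu_{k+1}}\|_\infty\le\delta$ \Comment{Evaluation}
\EndFor
\end{algorithmic}
\end{algorithm}

In Step 2, we allow $h_{\mu_{k+1}}$ to be any solution of \eqref{eq:bellman} for $\mu=\mu_{k+1}$. In \cite{MMS23} it is the limit of the iterates of the map $h\mapsto\T_\mu h-(\T_\mu h)(x^*)\one$, where $x^*$ is a reference state. That choice is a special case. Indeed, a limit of iterates of a continuous map is a fixed point, so $\T_\mu h-h$ is a constant vector at the limit, and the constant is $J_\mu$ by \eqref{eq:identity}.

\subsection{Performance Bound}

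\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:irr} holds, and let $\gamma>0$ be any constant satisfying \eqref{eq:gamma}. The policies produced by Algorithm~\ref{alg:api} satisfy
\begin{equation}\label{eq:recursion}
J^*-J_{\mu_{k+1}}\le(1-\gamma)(J^*-J_{\mu_k})+\epsilon+2(1-\gamma)\delta
\end{equation}
for every $k\ge1$. Moreover, for every $k\ge0$,
\begin{equation}\label{eq:main}
\begin{split}
J^*-J_{\mu_{k+1}}\le{}&
\underbrace{\frac{1-(1-\gamma)^k}{\gamma}\bigl(\epsilon+2(1-\gamma)\delta\bigr)}_{\text{accumulated error}}\\
&+\underbrace{(1-\gamma)^k\Bigl(J^*-\min_i(\T h_0-h_0)(i)+\epsilon\Bigr)}_{\text{effect of the initial vector}}.
\end{split}
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\medskip
\noindent\textbf{Interpretation of the Bound:}
By \eqref{eq:recursion}, each iteration closes at least a fraction $\gamma$ of the gap to optimality, up to the errors made in that iteration. Theorem 3.3 of \cite{MMS23} is inequality \eqref{eq:main} with $\epsilon+2(1-\gamma)\delta$ replaced by $(1+\gamma)\epsilon+2\delta$. The latter quantity is at least as large, so their theorem follows. Letting $k\to\infty$ gives the asymptotic form.

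\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation*}
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le\frac{\epsilon+2(1-\gamma)\delta}{\gamma}.
\end{equation*}
\end{corollary}

\section{Application to Reinforcement Learning}\label{sec:rl}

This section is not needed for Theorem~\ref{thm:main}. Following \cite{CM22,MMS23}, we regard a policy-based RL algorithm as approximate policy iteration on state-action value functions. For $Q\in\R^{\S\times\A}$ and $h\in\R^n$, write
\begin{equation*}
(\mu Q)(s)=\sum_a\mu(a|s)Q(s,a),\qquad(\P h)(s,a)=\sum_{s'}\P(s'|s,a)h(s').
\end{equation*}
Define $\Tq_\mu Q=r+\P(\mu Q)$ and $\Tq Q=\max_{\mu\in\Pi}\Tq_\mu Q$. Let $Q_\mu$ be any solution of $\Tq_\mu Q-Q=J_\mu\one$; one such solution is $r+\P h_\mu-J_\mu\one$.

\subsection{Performance Bounds for RL Algorithms}

Starting from a fixed $Q_0$, let an algorithm produce a possibly random sequence $\mu_1,Q_1,\mu_2,Q_2,\ldots$ of policies and estimates. Put
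\begin{equation*}
\epsilon_k=\|\Tq Q_k-\Tq_{\mu_{k+1}}Q_k\|_\infty,\qquad
\delta_k=\|Q_k-Q_{\mu_k}\|_\infty,
\end{equation*}
and let $c_0=J^*-\min_{s,a}(\Tq Q_0-Q_0)(s,a)$.

\begin{proposition}\label{prop:q}
Suppose that Assumption~\ref{as:irr} holds and that $\gamma>0$ satisfies \eqref{eq:gamma}. On every sample path and for every $T\ge0$,
\begin{equation*}
J^*-J_{\mu_{T+1}}\le(1-\gamma)^T(c_0+\epsilon_0)+\sum_{k=1}^T(1-\gamma)^{T-k}(\epsilon_k+2\delta_k).
\end{equation*}
\end{proposition}

\begin{corollary}[Softmax update]\label{cor:softmax}
Suppose in addition that $\mu_{k+1}(a|s)\propto\exp(\beta Q_k(s,a))$ for some $\beta>0$, and that $\E[\delta_k]\le\overline\delta$ for all $k\ge1$. Then
\begin{equation*}
\E\bigl[J^*-J_{\mu_{T+1}}\bigr]\le(1-\gamma)^Tc_0+\frac1\gamma\Bigl(\frac{\log|\A|}{\beta}+2\overline\delta\Bigr).
\end{equation*}
\end{corollary}

\begin{remark}
We make two observations about the constant $\gamma$.
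\begin{itemize}
\item In Proposition 4.2 of \cite{MMS23}, the rate is set by the smallest stationary probability of a state-action pair. With two or more actions, this tends to zero as the policies become deterministic. Here $\gamma$ depends only on the MDP, and in particular not on $\beta$.
\item Our proofs use \eqref{eq:gamma} only through $\pi_{\mu_{k+1}}\ge\gamma\pi_{\mu^*}$. In Theorem~\ref{thm:main} and Proposition~\ref{prop:q}, one may therefore replace $\gamma$ by $1/\chi$, where $\chi=\sup_k\max_i\pi_{\mu^*}(i)/\pi_{\mu_k}(i)\in[1,1/\gamma]$ is the mismatch coefficient used in \cite{AE26}.
\end{itemize}
\end{remark}

\subsection[Comparison with mirror descent analyses]{Comparison with \cite{AE26}}\label{sec:comparison}

Arda and Eryilmaz prove that mirror descent with inexact evaluation and growing step sizes converges at rate $1-1/\chi$, up to an error floor. They combine the performance difference lemma with a three-point inequality and a Lyapunov function containing a Bregman divergence. Their argument uses the fact that a mirror descent step is, according to the current estimate, no worse than the previous policy at any state. Step 1 of Algorithm~\ref{alg:api} need not have this property, so their result does not cover it. Our proof applies the weights to the Bellman residual, whose lower bound holds however the next policy is chosen. On the other hand, their analysis controls the improvement error of mirror descent through its step sizes, whereas we take that error as an input.

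\section{Conclusions}

The finite-time bound of \cite{MMS23} follows from one weighted sum of the Bellman residual, with weights $\pi_{\mu_{k+1}}-\gamma\pi_{\mu^*}$. The argument gives a one-step recursion for the average reward, allows periodic chains, and carries over to state-action value functions with the same rate. We have not addressed whether the factor $1/\gamma$ in the asymptotic error is necessary.

{\small
\begin{thebibliography}{MMS23}

\bibitem[AE26]{AE26}
E.~Arda and A.~Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

\bibitem[BT96]{BT96}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[CM22]{CM22}
Z.~Chen and S.~T. Maguluri. Sample complexity of policy-based methods under off-policy sampling and linear function approximation. In \emph{AISTATS}, 2022.

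\bibitem[Has71]{Has71}
N.~A.~J. Hastings. Bounds on the gain of a Markov decision process. \emph{Operations Research}, 19(1):240--244, 1971.

\bibitem[KL02]{KL02}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[LR26]{LR26}
J.~Lee and E.~K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

\bibitem[LWL24]{LWL24}
T.~Li, F.~Wu, and G.~Lan. Stochastic first-order methods for average-reward Markov decision processes. \emph{Mathematics of Operations Research}, 2024. arXiv:2205.05800.

\bibitem[MMS23]{MMS23}
Y.~Murthy, M.~Moharrami, and R.~Srikant. Performance bounds for policy-based average reward reinforcement learning algorithms. In \emph{NeurIPS}, 2023. arXiv:2302.01450.

\bibitem[Odo69]{Odo69}
A.~R. Odoni. On finding the maximal gain for Markov decision processes. \emph{Operations Research}, 17(5):857--860, 1969.

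\bibitem[Put94]{Put94}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[vdW81]{vdW81}
J.~van der Wal. \emph{Stochastic Dynamic Programming}. Mathematical Centre Tracts 139, Mathematisch Centrum, Amsterdam, 1981.

\bibitem[Xia22]{Xia22}
L.~Xiao. On the convergence rates of policy gradient methods. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2201.07443.

\end{thebibliography}
}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $k\ge0$ and let $g=\T h_k-h_k$. Since $\T_{\mu^*}h_k\le\T h_k\le\T_{\mu_{k+1}}h_k+\epsilon\one$, identity \eqref{eq:identity} gives
\begin{equation}\label{eq:averages}
\pi_{\mu^*}^\top g\ge J^*,\qquad \pi_{\mu_{k+1}}^\top g\le J_{\mu_{k+1}}+\epsilon.
\end{equation}
If $k=0$, the second inequality yields $\min_i g(i)\le J_{\mu_1}+\epsilon$, which is \eqref{eq:main} for $k=0$.

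If $k\ge1$, then \eqref{eq:bellman}, the bound $\|h_k-h_{\mu_k}\|_\infty\le\delta$ and the fact that $\P_{\mu_k}$ is stochastic give
\begin{equation}\label{eq:floor}
g\ \ge\ \T_{\mu_k}h_k-h_k\ =\ J_{\mu_k}\one+(\P_{\mu_k}-I)(h_k-h_{\mu_k})\ \ge\ (J_{\mu_k}-2\delta)\one.
\end{equation}
Since $\pi_{\mu_{k+1}}\ge\gamma\one\ge\gamma\pi_{\mu^*}$, the entries of $\pi_{\mu_{k+1}}-\gamma\pi_{\mu^*}$ are nonnegative, and they sum to $1-\gamma$. Hence, by \eqref{eq:averages} and \eqref{eq:floor},
\begin{equation}\label{eq:key}
J_{\mu_{k+1}}+\epsilon-\gamma J^*\ \ge\ (\pi_{\mu_{k+1}}-\gamma\pi_{\mu^*})^\top g\ \ge\ (1-\gamma)(J_{\mu_k}-2\delta).
\end{equation}
Subtracting the two ends of \eqref{eq:key} from $(1-\gamma)J^*$ gives \eqref{eq:recursion}. Iterating \eqref{eq:recursion} from the case $k=0$ of \eqref{eq:main} and summing the geometric series gives \eqref{eq:main} for every $k$. \qed

\paragraph{Comment on the Proof Technique:}
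The averaging in \eqref{eq:averages} and the $2\delta$ perturbation in \eqref{eq:floor} also occur in \cite{MMS23}. The saving comes from two changes. First, \eqref{eq:floor} compares the residual with the number $J_{\mu_k}$, so two consecutive residuals never have to be related. This removes the expansion of the relative value iterates, the passage to the limit and the need for aperiodicity. Second, \eqref{eq:key} involves the average rewards directly. This removes the sequences $l_k$ and $u_k$, their recursion and the final conversion to average rewards.

\subsection{Proofs from Section \ref{sec:rl}}

\subsubsection{Proof of Proposition \ref{prop:q}}

Every entry of $\Tq_{\mu_1}Q_0-Q_0$ is at least $J^*-c_0-\epsilon_0$. Its average with weights $\pi_{\mu_1}(s)\mu_1(a|s)$ equals $J_{\mu_1}$, by \eqref{eq:identity} with $h=\mu_1Q_0$. Hence $J^*-J_{\mu_1}\le c_0+\epsilon_0$, which is the case $T=0$.

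Now fix $k\ge1$ and put
\begin{equation*}
h=\mu_kQ_{\mu_k},\qquad V(s)=\max_aQ_k(s,a),\qquad g=V-h+J_{\mu_k}\one.
\end{equation*}
Since $V\ge\mu_kQ_k\ge h-\delta_k\one$, we have $g\ge(J_{\mu_k}-\delta_k)\one$.

The equation defining $Q_{\mu_k}$ reads $Q_{\mu_k}+J_{\mu_k}\one=r+\P h$. Averaging it over the actions of any policy $\nu$ gives $\nu Q_{\mu_k}+J_{\mu_k}\one=\T_\nu h$, and so
\begin{equation*}
g=(\T_\nu h-h)+\nu(Q_k-Q_{\mu_k})+(V-\nu Q_k).
\end{equation*}
Under $\pi_\nu$, the first term has average $J_\nu$ by \eqref{eq:identity}, the second has average in $[-\delta_k,\delta_k]$, and the third is nonnegative. When $\nu=\mu_{k+1}$, we also have $\P(V-\nu Q_k)=\Tq Q_k-\Tq_\nu Q_k\le\epsilon_k\one$, so stationarity gives
\begin{equation*}
\pi_\nu^\top(V-\nu Q_k)=\pi_\nu^\top\P_\nu(V-\nu Q_k)\le\epsilon_k.
\end{equation*}
Taking $\nu=\mu^*$ and $\nu=\mu_{k+1}$ in turn, we obtain
\begin{equation*}
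\pi_{\mu^*}^\top g\ge J^*-\delta_k,\qquad \pi_{\mu_{k+1}}^\top g\le J_{\mu_{k+1}}+\delta_k+\epsilon_k.
\end{equation*}
As in \eqref{eq:key}, it follows that
\begin{equation*}
J_{\mu_{k+1}}+\delta_k+\epsilon_k-\gamma(J^*-\delta_k)\ge(\pi_{\mu_{k+1}}-\gamma\pi_{\mu^*})^\top g\ge(1-\gamma)(J_{\mu_k}-\delta_k).
\end{equation*}
This rearranges to $J^*-J_{\mu_{k+1}}\le(1-\gamma)(J^*-J_{\mu_k})+\epsilon_k+2\delta_k$. Iterating over $k=1,\ldots,T$ completes the proof. \qed

\subsubsection{Proof of Corollary \ref{cor:softmax}}

We use the usual entropy estimate for the softmax update. Fix a state $s$, and let $H\le\log|\A|$ be the entropy of $\mu_{k+1}(\cdot|s)$. Then
\begin{equation*}
\max_aQ_k(s,a)\le\frac1\beta\log\sum_ae^{\beta Q_k(s,a)}=(\mu_{k+1}Q_k)(s)+\frac H\beta.
\end{equation*}
Thus $\epsilon_k\le\beta^{-1}\log|\A|$ for all $k\ge0$. The claim follows by taking expectations in Proposition~\ref{prop:q} and using $\sum_{j\ge0}(1-\gamma)^j=1/\gamma$. \qed

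\end{document}
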